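# From AUC Parity to Equalized Odds: A Three-Quarters Law for Fair Scoring Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The fairness of a scoring function can be expressed through finitely many AUCs or through entire ROC curves. The first kind of constraint is regarded as much weaker, since it is only known to equalize one error rate at one uncontrolled threshold. We study scores that satisfy all the AUC constraints of Vogel, Bellet and Clémençon (2021) at once. From such a score one can derive, without observing the group, classifiers with exact equalized odds whose ROC frontier keeps three quarters of the Gini coefficient. The constant 3/4 is sharp at every AUC in (1/2, 1), for any number of groups. For two groups, every proper linear subfamily of the constraints guarantees at most 1/2, and we characterize the subfamilies that guarantee a positive fraction. For a single score that is fair at all thresholds, the optimal constant is 3/4 if the group is observed, and lies between 0.619 and 0.699 if it is not. The proofs treat the AUC as a skew-symmetric form, for which the region of fair classifiers contains its own symplectic polar.

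## 1 INTRODUCTION

A risk score in lending or medicine is usually built before anyone knows the threshold at which it will be used. Its fairness is therefore often audited by comparing AUCs across groups (Borkan et al., 2019; Beutel et al., 2019; Kallus and Zhou, 2019). Vogel et al. (2021) showed that, for two groups, all relevant comparisons of this kind are linear combinations of five elementary constraints. They also explained why such a constraint says little about thresholded decisions. The ideal requirement is that the groups have equal score distributions given the label, but they warned that it can ruin ranking performance, and proposed pointwise ROC constraints as a compromise.

That analysis takes the AUC constraints one at a time. We ask what they imply together: *how much of the performance of a score satisfying all five survives exact equalized odds?*

**Example 1 (Credit grades).** A bank assigns four increasing grades, with the following probabilities in sixtieths.

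| | Defaulters | Repayers |
|---|---|---|
| Group 0 | 10, 35, 5, 10 | 10, 5, 35, 10 |
| Group 1 | 16, 20, 20, 4 | 4, 20, 20, 16 |

All five constraints hold and the AUC is 2/3. Each nontrivial threshold gives the groups different false positive rates (FPR) and different true positive rates (TPR). However, accepting the four grades with probabilities 1/12, 1/3, 2/3 and 11/12 gives both groups an FPR of 5/12 and a TPR of 7/12. This rule never looks at the group.

**Contributions.** Our main result is that a score with AUC $a>1/2$ satisfying all the constraints yields group-blind classifiers with equalized odds whose frontier has an AUC of at least $\frac34a+\frac18$. This is sharp for each $a<1$. It extends to constraints that hold up to $\epsilon$, with disparities of the optimal order $\sqrt\epsilon$.

We then determine which linear subfamilies give any such guarantee. Two well-chosen constraints preserve half of the Gini coefficient, whereas equalizing all four AUCs between negatives and positives guarantees no positive fraction.

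Finally, we construct single scores that are fair at every threshold. It follows that, over all measurable scores of atomless features, the five scalar constraints and full ROC fairness allow the same Gini coefficient up to a factor 1.62.

**Outline.** Section 2 gives definitions and reviews earlier work. Section 3 treats classifiers and Section 4 treats scores. Section 5 describes the extremal distributions, and Section 6 concludes. Proofs are in the supplementary material.

## 2 BACKGROUND & RELATED WORK

For a finite signed measure $\nu$ on $\mathbb R$, we write $\nu f=\int f\,d\nu$ and $\|\nu\|=|\nu|(\mathbb R)$. The area of a planar set $K$ is $|K|$.

### 2.1 Probabilistic Framework

Let $X\in\mathbb R^d$ be the features, $Y\in\{-1,+1\}$ the label and $Z\in\{0,\dots,k-1\}$ the group, with $k\ge2$. Every value of $(Y,Z)$ has positive probability. For a score $S=s(X)$, let $H^z$ and $G^z$ be its laws on the negatives and positives of group $z$. The pooled laws are $H=\sum_z h_zH^z$ and $G=\sum_z g_zG^z$, where $h_z,g_z$ are the group proportions within each label.

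Define
$$\phi_\nu(t)=\int \operatorname{sgn}(t-t')\,\nu(dt'),\qquad \omega(\nu,\nu')=\nu'\phi_\nu .$$
The form $\omega$ is bilinear and skew-symmetric, and
$$|\omega(\nu,\nu')|\le\|\nu\|\,\|\nu'\|. \tag{1}$$
For probability measures, $\omega(\nu,\nu')=2\,\mathrm{AUC}_{\nu,\nu'}-1$, with ties counted as one half. The *Gini coefficient* of the score is $\gamma=\omega(H,G)$. We assume throughout that $\gamma>0$.

### 2.2 Fairness in Ranking

We call the measures $H^z-H^{z'}$ and $G^z-G^{z'}$ *contrasts*, and denote their linear span by $W$.

**Definition 1.** A score is *$\epsilon$-AUC-fair* if
$$|\mathrm{AUC}_{\mu,F^z}-\mathrm{AUC}_{\mu,F^{z'}}|\le\epsilon$$
for all $z,z'$, all $F\in\{H,G\}$ and each $\mu$ among the $2k$ conditional laws. It is *AUC-fair* if this holds with $\epsilon=0$. It is *ROC-fair* if all contrasts vanish.

Equivalently, $\epsilon$-AUC-fairness means $|\omega(\mu,w)|\le2\epsilon$ for each conditional law $\mu$ and contrast $w$. For $k=2$, AUC-fairness is exactly the vanishing of the vector $C=(C_1,\dots,C_5)$ of Vogel et al. (2021):
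$$C_1=\mathrm{AUC}_{H^0,H^1}-\tfrac12,\qquad C_2=\tfrac12-\mathrm{AUC}_{G^0,G^1},$$
$$C_3=A_{00}-A_{01},\qquad C_4=A_{01}-A_{10},\qquad C_5=A_{10}-A_{11},$$
where $A_{zz'}=\mathrm{AUC}_{H^z,G^{z'}}$. Their family consists of the constraints $\Gamma^\top C=0$ with $\Gamma\in\mathbb R^5$. It includes BNSP parity, $\mathrm{AUC}_{H,G^0}=\mathrm{AUC}_{H,G^1}$, and BPSN parity, $\mathrm{AUC}_{H^0,G}=\mathrm{AUC}_{H^1,G}$.

### 2.3 Fair Post-Processing

A *derived classifier* is a measurable $f:\mathbb R\to[0,1]$. It accepts with probability $f(S)$, whatever the group. It is *$\tau$-fair* if $|wf|\le\tau$ for every contrast $w$, so that $\tau=0$ is equalized odds (Hardt et al., 2016). The region
$$\mathcal R_\tau=\{(Hf,Gf): f \text{ is }\tau\text{-fair}\}$$
is convex and symmetric about $(\frac12,\frac12)$. We call the upper boundary of $\mathcal R_0$ the *fair frontier*. Its Gini coefficient, twice the area under it minus one, is
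$$\gamma_{\rm fr}=|\mathcal R_0|.$$

A *repair* is a ROC-fair score obtained from $S$ through a Markov kernel. It is *aware* if the kernel may depend on $Z$, and *blind* otherwise. We write $\gamma_{\rm aw}$ and $\gamma_{\rm bl}$ for the suprema of the Gini coefficient over these two kinds of repair.

### 2.4 Earlier Guarantees

**AUC constraints.** Borkan et al. (2019) interpreted $C_1$ and $C_2$ as averages of rate gaps over thresholds, and deduced that a zero average forces a zero gap somewhere. Vogel et al. (2021) extended this argument to other constraints. These are the closest results to ours. They control one rate at a time and give no bound on performance. Yao et al. (2023) developed training algorithms for AUC constraints.

**Equalized odds.** Hardt et al. (2016) described what group-aware post-processing can attain, and Vummintala et al. (2024) studied the approximate equalization of whole ROC curves. Tang and Zhang (2022) studied when equalized odds is attainable, and Zhong and Tandon (2024) bounded its accuracy from above. We know of no earlier lower bound for group-blind equalized odds in terms of AUC constraints.

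**Tools.** It is known that the AUC measures the average performance of a threshold drawn from the score distribution (Flach et al., 2011; see also Baranovski, 2026). Our geometric input is an area inequality of Berezovik and Karasev (2022). They also show that symplectic self-polarity survives reduction by an isotropic subspace (their Lemma 4.1). The exact case of our Lemma 1 is a one-sided analogue of that fact for the form $\omega$.

## 3 FROM AUC CONSTRAINTS TO FAIR CLASSIFIERS

In this section, we first explain Example 1, then state the main theorem, and finally ask which constraints it needs.

### 3.1 Random Thresholds

For a law $R$, the classifier $f_R=(1+\phi_R)/2$ compares the score with a threshold drawn from $R$, breaking ties at random.

**Proposition 1.** *If the score is AUC-fair and $R$ is a mixture of the conditional laws, then $f_R$ has equalized odds and $Gf_R-Hf_R=\gamma/2$.*

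Mixing $f_R$ with the two constant classifiers gives $\gamma_{\rm fr}\ge\gamma/2$. The vertical gap $\gamma/2$ cannot be improved in general (Section 5), but the area can.

### 3.2 The Three-Quarters Law

**Theorem 1.** *Every AUC-fair score satisfies*
$$\gamma_{\rm fr}\ge\tfrac34\gamma .$$
*For each $k\ge2$ and each $\gamma\in(0,1)$, the infimum of $\gamma_{\rm fr}$ over AUC-fair scores with Gini coefficient $\gamma$ equals $\frac34\gamma$.*

No regularity of the distributions is required. To see where the constant comes from, set
$$P=\frac{H+G}2,\qquad D=\frac{G-H}\gamma,\qquad\text{so that}\quad \omega(P,D)=1 .$$
Represent a classifier by $\phi=2f-1$, and use the coordinates $x=P\phi$ and $y=D\phi$. The region $\mathcal R_\tau$ becomes a set $K_\tau$, symmetric about the origin, with
$$|\mathcal R_\tau|=\tfrac\gamma4|K_\tau|. \tag{2}$$
We show that AUC-fairness forces $K_0$ to contain its own polar rotated by a right angle. Such a body has area at least 3, with equality for an affine regular hexagon.

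Constraints enforced on a sample hold only approximately in the population. The guarantee is stable under such errors.

**Theorem 2.** *An $\epsilon$-AUC-fair score satisfies $|\mathcal R_\tau|\ge\frac34\gamma$ for $\tau=\sqrt\epsilon+6\epsilon/\gamma$.*

*The order $\sqrt\epsilon$ is necessary. For each $c>1/2$, there are a fixed $\gamma>0$ and $\epsilon$-AUC-fair scores with Gini coefficient $\gamma$ such that $\limsup_{\epsilon\to0}|\mathcal R_{\tau(\epsilon)}|\le c\gamma$ whenever $\tau(\epsilon)=o(\sqrt\epsilon)$.*

### 3.3 Which Constraints Are Needed?

Let $k=2$ and fix the proportions $h_z,g_z$. For a linear subspace $V\subseteq\mathbb R^5$, let $\kappa(V)$ be the infimum of $\gamma_{\rm fr}/\gamma$ over all score distributions with $\gamma>0$ and $\Gamma^\top C=0$ for every $\Gamma\in V$. Theorem 1 gives $\kappa(\mathbb R^5)=3/4$, since its extremal examples allow any proportions.

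**Definition 2.** A *reference* for $V$ is a combination $R$ of the four conditional laws, with fixed real coefficients summing to one, such that each of the four identities
$$\omega(R,G^z)-\omega(R,H^{z'})=\omega(H,G)$$
is a constraint $\Gamma^\top C=0$ with $\Gamma\in V$.

**Theorem 3.**

1. *$\kappa(V)>0$ if and only if $V$ has a reference.*
2. *If $V\ne\mathbb R^5$, then $\kappa(V)\le1/2$. Equality holds if such a $V$ has a reference with nonnegative coefficients.*

The existence of a reference is decided by a linear system. Table 1 lists some consequences.

**Table 1:** Fraction of the Gini coefficient guaranteed by a family of constraints.

| Constraints imposed | $\kappa$ |
|---|---|
| Any single constraint | 0 |
| $C_3,C_4,C_5$ (intra-group, inter-group, BNSP and BPSN parity together) | 0 |
| BNSP and $C_1$, or BPSN and $C_2$ | 1/2 |
| $C_1,C_3,C_4,C_5$ | 1/2 |
| All five | 3/4 |

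## 4 FROM AUC CONSTRAINTS TO ROC-FAIR SCORES

The classifiers on the fair frontier need not be nested, so they need not be the thresholds of one score. We now ask for a single score.

### 4.1 Aware Repairs

**Theorem 4.** *Every score satisfies $\gamma_{\rm bl}\le\gamma_{\rm fr}\le\gamma_{\rm aw}$. The infimum of $\gamma_{\rm aw}/\gamma$ over AUC-fair scores is $3/4$.*

Thus access to the group realizes the whole frontier with one score, but does not improve the worst-case constant.

### 4.2 Blind Repairs

**Theorem 5.** *Let $c_{\rm bl}$ be the infimum of $\gamma_{\rm bl}/\gamma$ over AUC-fair scores. For every $k\ge2$,*
$$0.619<\frac{119}{192}\le c_{\rm bl}\le\frac{7-\sqrt2}8<0.699 .$$
*The lower bound holds even when repairs are restricted to finitely many values.*

We do not determine $c_{\rm bl}$ exactly. The bounds show that requiring both blindness and nestedness costs strictly more than requiring either one. When the features have no atoms, randomization can be removed.

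**Corollary 1.** *Suppose the law of $X$ is atomless. Let $\gamma^*_{\rm AUC}$ and $\gamma^*_{\rm ROC}$ be the suprema of the Gini coefficient over measurable functions of $X$ that are AUC-fair and ROC-fair respectively. Then*
$$\tfrac{119}{192}\,\gamma^*_{\rm AUC}\le\gamma^*_{\rm ROC}\le\gamma^*_{\rm AUC}.$$

Over unrestricted scores, full ROC fairness therefore destroys ranking performance only when the AUC constraints jointly do.

For accurate scores, an explicit repair is close to the best possible guarantee.

**Proposition 2.** *Suppose the score is AUC-fair and $G$ stochastically dominates $H$. Let $\zeta$ be independent and uniform on $[0,1]$. Then $\mathbb I\{\zeta\le f_H(S)\}+\mathbb I\{\zeta\le f_G(S)\}$ is a blind repair with Gini coefficient $\gamma/2+\gamma^2/4$.*

This repair uses only the pooled laws. Its AUC tends to 7/8 as $\gamma\to1$, and the next example shows that this limit cannot be improved.

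## 5 A SYNTHETIC EXAMPLE

Let $e_j=(\delta_j+\delta_{-j})/2$ for $j\ge0$ and $o_j=(\delta_j-\delta_{-j})/2$ for $j\ge1$, where $\delta_j$ is a unit point mass. Then
$$\omega(e_i,e_j)=\omega(o_i,o_j)=0,\qquad \omega(e_i,o_j)=\mathbb I\{i<j\}+\tfrac12\mathbb I\{i=j\}. \tag{3}$$
Also, $|e_j\phi|+|o_j\phi|\le1$ whenever $|\phi|\le1$.

**Example 2.** For $\pi\in(0,1)$ and $t\in(0,1]$, put
$$M=(1-\pi)e_1+\pi e_2,\qquad D_0=\frac{2o_1}{1-\pi},\qquad E=\frac{2o_2}{2-\pi},\qquad D_1=(1-t)D_0+tE .$$
Let $H^z=M-\gamma D_z/2$ and $G^z=M+\gamma D_z/2$. These are probability measures when $\gamma\le(1-\pi)^2$ and $\gamma t\le\pi(2-\pi)$. By (3), $\omega(M,D_z)=1$ and $\omega(D_0,D_1)=0$. The score is therefore AUC-fair with Gini coefficient $\gamma$, whatever the group proportions. Moreover, $G$ stochastically dominates $H$. Example 1 is the case $\pi=\gamma=1/3$, $t=1$.

A classifier with equalized odds has $x=M\phi$ and $y=D_0\phi=E\phi$. Hence
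$$|x|+\frac{(1-\pi)^2}2|y|\le1,\qquad |y|\le\frac2{2-\pi}. \tag{4}$$
The first inequality comes from $D_0$ and the second from $E$. As $\pi\to0$, this region tends to the hexagon with vertices $(\pm1,0)$ and $(\pm\frac12,\pm1)$, which has area 3.

## 6 DISCUSSION

An audit that passes every AUC comparison does not certify the thresholds of the audited score. It does certify that exactly fair decisions can be derived from that score, at a cost that we have determined. Within the linear family, the full guarantee needs all five constraints.

Our statements concern population distributions. Theorem 2 accepts any bound on the AUC disparities as input, but we have not analysed the estimation of the derived classifiers. The exact value of $c_{\rm bl}$ also remains open.

# SUPPLEMENTARY MATERIAL

## A Results Used

**(F1) Sion (1958).** For a function that is continuous and affine in each variable on a product of convex sets, one of them compact, the supremum and infimum can be exchanged.

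**(F2) Berezovik and Karasev (2022, Corollary 5.2).** Let $K\subset\mathbb R^2$ be a convex body symmetric about the origin, and let $K^\omega=\{a:|\det(a,a')|\le1\text{ for all }a'\in K\}$ be its symplectic polar. If $K^\omega\subseteq K$, then $|K|\ge3$.

**(F3) Blackwell (1953).** For laws on $\mathbb R$, write $\mathcal T(H,G)=\{(Hf,Gf):0\le f\le1\}$. A Markov kernel maps $(H,G)$ to $(H',G')$ if and only if $\mathcal T(H',G')\subseteq\mathcal T(H,G)$.

**(F4) Dvoretzky et al. (1951).** Given finitely many atomless probability measures $\mu_i$ and measurable $f_1,\dots,f_N\ge0$ summing to one, there is a measurable partition $(B_j)$ with $\mu_i(B_j)=\mu_if_j$ for all $i,j$.

All conditional laws are absolutely continuous with respect to $P$. We regard classifiers as elements of $L^\infty(P)$, whose unit ball is weak* compact. In particular, $K_\tau$ is compact.

**Building distributions.** Let $P$ have full support on a finite set, and let $\Delta,u,v$ be sufficiently small measures of total mass zero on that set. Then
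$$H^z=P-\Delta/2+(z-h_1)u,\qquad G^z=P+\Delta/2+(z-g_1)v,\qquad z\in\{0,1\}, \tag{5}$$
are probability measures. They satisfy $(H+G)/2=P$, $G-H=\Delta$, $H^1-H^0=u$, $G^1-G^0=v$ and $\gamma=\omega(P,\Delta)$. Examples with two groups extend to $k$ groups by splitting a group into identical ones.

## B Proofs for Fair Classifiers

### B.1 Proof of Proposition 1

For $w\in W$, we have $wf_R=\omega(R,w)/2=0$. Modulo $W$, the mixture $R$ equals $P+\theta D$ for some $\theta$. Hence $(G-H)f_R=\gamma\,\omega(R,D)/2=\gamma/2$. ∎

### B.2 Proof of Theorem 1 and of the Bound in Theorem 2

**Lemma 1.** *If the score is $\epsilon$-AUC-fair and $\tau=\sqrt\epsilon+6\epsilon/\gamma$, then $K_\tau$ is a convex body and $K_\tau^\omega\subseteq K_\tau$.*

*Proof.* List the contrasts as $w_1,\dots,w_n$. Then
$$K_\tau=\{(P\phi,D\phi):|\phi|\le1,\ |w_i\phi|\le2\tau\text{ for all }i\}.$$
By assumption,
$$|\omega(P,w_i)|\le2\epsilon,\qquad|\omega(D,w_i)|\le4\epsilon/\gamma,\qquad|\omega(w_i,w_j)|\le4\epsilon. \tag{6}$$
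Since $\epsilon\le\tau$, the functions $\pm1$ and $\pm\phi_P$ are admissible. They give the points $(\pm1,0)$ and $(0,\pm1)$. So $K_\tau$ is a convex body, and its support function satisfies $\sigma(a,b)\ge\max(|a|,|b|)$.

Introducing a multiplier $c_i$ for each constraint and applying (F1) gives
$$\sigma(a,b)=\inf_{c\in\mathbb R^n}\Big\{\Big\|aP+bD+\sum_ic_iw_i\Big\|+2\tau|c|_1\Big\}. \tag{7}$$
We claim that
$$|ab'-a'b|\le\sigma(a,b)\,\sigma(a',b'). \tag{8}$$

Fix $(a,b)\neq0$ and $c\in\mathbb R^n$. Put $\xi=aP+bD$ and $w=\sum_i c_iw_i$. Let $N$ be the expression in braces in (7), and set $\theta=2\tau|c|_1/N\in[0,1]$. Define primed quantities in the same way. Since $\omega(P,D)=1$,
$$ab'-a'b=\omega(\xi+w,\xi'+w')-\omega(\xi,w')-\omega(w,\xi')-\omega(w,w').$$

If $\epsilon=0$, the last three terms vanish, and (1) gives $|ab'-a'b|\le NN'$. If $\epsilon>0$, we use (1), (6), $\gamma\le1$ and $|a|,|b|\le N$, together with their primed versions, to obtain
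$$\frac{|ab'-a'b|}{NN'}\le(1-\theta)(1-\theta')+\frac{3\epsilon}{\gamma\tau}(\theta+\theta')+\frac\epsilon{\tau^2}\theta\theta'.$$
The right side is affine in each of $\theta$ and $\theta'$, so its maximum on $[0,1]^2$ is at a corner. Every corner value is at most one, because
$$\frac{6\epsilon}{\gamma\tau}+\frac\epsilon{\tau^2}\le\frac{6\epsilon/\gamma+\sqrt\epsilon}\tau=1 .$$
Taking infima over $c$ and $c'$ proves (8).

Finally, $K_\tau^\omega=\{(-b,a):\sigma(a,b)\le1\}$. By (8), the scalar product of such a point with any $(a',b')$ is at most $\sigma(a',b')$. The point therefore lies in $K_\tau$. ∎

Lemma 1, (F2) and (2) give the lower bounds in both theorems.

For sharpness in Theorem 1, fix $\gamma\in(0,1)$ and take $t=\pi\to0$ in Example 2. The positivity conditions hold for small $\pi$. By (4), $\limsup|K_0|\le3$, so $\gamma_{\rm fr}\to\frac34\gamma$. ∎

### B.3 Proof of Theorem 3

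**Coordinates.** Put $u=H^1-H^0$, $v=G^1-G^0$ and $\Delta=G-H$, and define
$$p=(\omega(P,u),\omega(P,v)),\qquad q=(\omega(\Delta,u),\omega(\Delta,v)),\qquad r=\omega(u,v).$$
Skew forms on the formal span of the four laws make up a space of dimension six. Both $C$ and $(p,q,r)$ are linear on this space, and both vanish exactly on the line of forms for which $u$ and $v$ are orthogonal to everything. They are thus related by a fixed invertible linear map. The constraints in $V$ read $(p,q,r)\in L$, for a subspace $L$ of dimension $5-\dim V$.

An affine combination of the four laws has the form $R=P+\theta\Delta+c_1u+c_2v$. Taking differences and the weighted average of the identities in Definition 2, we see that $R$ is a reference exactly when
$$p_1+\theta q_1-c_2r=0,\qquad p_2+\theta q_2+c_1r=0,\qquad c_1q_1+c_2q_2=0\qquad\text{on }L. \tag{9}$$

Replacing $(u,v)$ by fixed invertible combinations, with matrix $T$, sends $(p,q,r)$ to $(Tp,Tq,r\det T)$. This changes neither $W$ nor the existence of a reference, and sufficiently small measures remain admissible in (5). We use such changes of basis freely.

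Call a triple $(p,q,r)$ *bad* if $\det(p,q)\ne0$, or if $q=0$, $r=0$ and $p\ne0$.

**A reference gives a guarantee.** Let $A$ be the sum of the absolute values of the coefficients of $R$ on the four laws. Then $\phi=\phi_R/A$ satisfies $|\phi|\le1$, $u\phi=v\phi=0$ and $D\phi=1/A$. Together with $-\phi$ and $\pm1$, it spans a parallelogram of area $2/A$ in $K_0$. Hence $\kappa(V)\ge1/(2A)$. Nonnegative coefficients give $A=1$.

**If $L$ has no bad triple, there is a reference.** The matrices with columns $p,q$ then form a linear space of singular $2\times2$ matrices. Two rank-one matrices with different ranges and different kernels have an invertible sum. It follows that these matrices share a nonzero left null vector or a nonzero right null vector.

- If they share a left null vector, change basis so that $p_2=q_2=0$ on $L$. Since $q_1=r=0$ forces $p_1=0$, we have $p_1=-\theta q_1+c_2r$ on $L$ for some constants $\theta,c_2$. Then (9) holds with $c_1=0$.
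- If they share a right null vector $(1,\theta)$, then (9) holds with $c_1=c_2=0$.
- If they share the right null vector $(0,1)$, then $q=0$ on $L$, and $r=0$ forces $p=0$. So $\dim L\le1$ and the first case applies.

**Building blocks.** In the next two steps we use (5) with $P=M$, in the notation of Example 2. Let
$$U=M-e_2,\qquad J=(2-\pi)(D_0-E),\qquad\lambda=\frac{1-\pi}{2-\pi},\qquad E'=E-\lambda J .$$
The measures $E,E',U,J$ have mass zero, and (3) gives
$$\omega(M,E)=\omega(U,J)=1,\qquad\omega(U,E)=\lambda,\qquad\omega(M,U)=\omega(M,J)=\omega(E,J)=0 .$$
In particular, $\omega(M,E')=1$ and $\omega(E',U)=\omega(E',J)=0$.

**A bad triple in $L$ gives $\kappa(V)=0$.** In a suitable basis the triple is $((1,0),(0,\beta),\rho)$, where either $\beta=1$ or $\beta=\rho=0$. Fix a small $\eta>0$. For $N\neq0$, and $t$ sufficiently small with the sign of $N$, take
$$u=t(\eta E'+\rho U),\qquad v=\eta J,\qquad\Delta=t(N\eta E'+\beta U).$$
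Then $(p,q,r)$ is $t\eta$ times the given triple, so it lies in $L$. Also $\gamma=tN\eta>0$.

Since $\Delta-Nu=t(\beta-N\rho)U$ and $\|U\|\le2$, every point of $K_0$ satisfies
$$|x|\le1,\qquad|y|\le\frac{2|\beta-N\rho|}{|N|\eta}.$$
If $\rho\ne0$, choose $N=1/\rho$, which gives $|K_0|=0$. If $\rho=0$, let $N\to\infty$, which gives $|K_0|\to0$. This completes the proof of part 1.

**Any other nonzero triple in $L$ gives $\kappa(V)\le1/2$.** In a suitable basis the triple is $((\alpha,0),(\beta,0),\rho)$, with $(\beta,\rho)\ne0$. If $\rho=0$, rescale it so that $\beta=-\lambda$. For small $\gamma>0$, take
$$u=\gamma(U+\gamma\alpha E),\qquad v=\gamma\rho J,\qquad\Delta=\gamma\big(E-(\lambda+\beta)J\big).$$
The Gini coefficient is $\gamma$, and $(p,q,r)$ is $\gamma^2$ times the given triple.

A classifier with equalized odds has $(\lambda+\beta)J\phi=0$, so $y=E\phi$. The condition $u\phi=0$ then reads $x+\gamma\alpha y=e_2\phi$. Therefore
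$$|x+\gamma\alpha y|+(1-\pi/2)|y|\le1. \tag{10}$$
This region has area $4/(2-\pi)$, so $\gamma_{\rm fr}/\gamma\le1/(2-\pi)$. Letting $\pi\to0$ proves part 2. ∎

**Table 1.** The first two forms in (9) are linearly independent, so a single constraint has no reference. The span of $C_3,C_4,C_5$ is the span of $\omega(G,u)=p_1+q_1/2$, $\omega(H,v)=p_2-q_2/2$ and $r$. For this family, (9) would require both $\theta=1/2$ and $\theta=-1/2$. Finally, BNSP with $C_1$ has the reference $H$, and BPSN with $C_2$ has the reference $G$.

### B.4 Necessity of the Square Root in Theorem 2

Choose $\pi$ with $1/(2-\pi)\le c$, and then fix a small $\gamma>0$. Apply (5) with
$$P=M,\qquad \Delta=\gamma E',\qquad u=\sqrt\epsilon\,U,\qquad v=\sqrt\epsilon\,J .$$
Then $p=q=0$ and $r=\epsilon$, so the score is $\epsilon$-AUC-fair.

If $\tau=o(\sqrt\epsilon)$, then $U\phi$ and $J\phi$ tend to zero uniformly over $\tau$-fair classifiers. Thus (10) holds on $K_\tau$ with $\alpha=0$ and right side $1+o(1)$. By (2), $\limsup|\mathcal R_\tau|\le\gamma/(2-\pi)$. ∎

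## C Proofs for ROC-Fair Scores

### C.1 Proof of Theorem 4

Thresholding a blind repair, with random tie-breaking, gives derived classifiers with equalized odds. Its ROC curve therefore lies in $\mathcal R_0$, and $\gamma_{\rm bl}\le\gamma_{\rm fr}$.

The fair frontier is the graph of a continuous, concave, nondecreasing function $\rho$ with $\rho(1)=1$. Let $H'$ be uniform on $[0,1]$, and define $G'$ by $G'([1-\alpha,1])=\rho(\alpha)$. This pair has Gini coefficient $\gamma_{\rm fr}$. By the Neyman–Pearson lemma, $\mathcal T(H',G')=\mathcal R_0$. Equalized odds implies $\mathcal R_0\subseteq\mathcal T(H^z,G^z)$ for every $z$. By (F3), each group has a kernel mapping its pair of laws to $(H',G')$. Hence $\gamma_{\rm aw}\ge\gamma_{\rm fr}$, which is at least $\frac34\gamma$ for AUC-fair scores.

For sharpness, take $t=1$ and $\gamma=\pi\to0$ in Example 2, so that $D_1=E$. The ROC curve of an aware repair lies in $\mathcal T(H^0,G^0)\cap\mathcal T(H^1,G^1)$. In the coordinates $(x,y)$, the first set satisfies the first inequality of (4), and the second set satisfies the second. Hence $\limsup\gamma_{\rm aw}/\gamma\le3/4$. ∎

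### C.2 Proof of the Lower Bound in Theorem 5

**A linear program.** Fix $N$ and let $x_j=(2j-1)/N-1$ for $1\le j\le N$. Consider kernels that output $j$ with probability $f_j(S)$, subject to $Pf_j=1/N$ and $wf_j=0$ for all $w\in W$. These are blind repairs.

The image $\bar P$ of $P$ is uniform on $\{1,\dots,N\}$, so $\phi_{\bar P}(j)=x_j$. The Gini coefficient of the repair is thus $\gamma\sum_jx_jDf_j$. Let $v_N$ be the maximum of $\sum_jx_jDf_j$ over these kernels. By (F1),
$$v_N=\inf_{c_j\in\mathbb R,\ w_j\in W}\ \ \max_{f_j\ge0,\ \sum_jf_j=1}\ \ \sum_j\Big[(x_jD+w_j-c_jP)f_j+\frac{c_j}N\Big].$$

Fix the multipliers. Let $\Lambda$ be the measure whose density with respect to $P$ is the maximum over $j$ of the densities of $x_jD+w_j-c_jP$. The measures
$$Q_j=\Lambda-x_jD-w_j+c_jP$$
are nonnegative, with masses $m_j=\Lambda(\mathbb R)+c_j$. The inner maximum equals $\frac1N\sum_jm_j$, and
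$$Q_i-Q_j\in(m_i-m_j)P-(x_i-x_j)D+W. \tag{11}$$
It suffices to prove that $\frac1N\sum_jm_j\ge\frac{119}{192}-\frac2N$.

**Two inequalities.** Let $Q_*$ be one of the $Q_j$ with the smallest mass, and call that mass $m$. Suppose $m_i,m_j<t$. By (11), AUC-fairness and (1),
$$|x_i-x_j|=|\omega(P,Q_i-Q_j)|\le2t. \tag{12}$$

The nonnegative measures $Q=Q_i+(t-m_i)P$ and $Q'=Q_j+(t-m_j)P$ both have mass $t$. By (11) and AUC-fairness,
$$(t-m)(x_i-x_j)=\omega(Q-Q_*,Q'-Q_*)=\omega(Q,Q')+\omega(Q',Q_*)+\omega(Q_*,Q).$$
Draw $T,T',T_*$ independently from the three normalized measures, with $T_*$ arbitrary if $m=0$. The right side equals
$$t(t-m)\,\mathbb E\operatorname{sgn}(T'-T)+tm\,\mathbb E\big[\operatorname{sgn}(T'-T)+\operatorname{sgn}(T_*-T')+\operatorname{sgn}(T-T_*)\big].$$
The bracket lies in $\{-1,0,1\}$, which is the classical triangle condition for pairwise comparisons. Therefore
$$(t-m)|x_i-x_j|\le t^2. \tag{13}$$

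**Summation.** Order the masses as $m_{(1)}\le\dots\le m_{(N)}$, and put $z=(n-1)/N$. Among the indices of the $n$ smallest masses, there are $i,j$ with $|x_i-x_j|\ge2z$. By (12) and (13), every $t>m_{(n)}$ satisfies $t\ge z$ and $t^2-2zt+2zm\ge0$. When $z>2m$, this quadratic is negative between its two roots, so $m_{(n)}$ is at least the larger root. In all cases,
$$m_{(n)}\ge\ell(z):=\max(m,z)+\sqrt{z(z-2m)_+}.$$
The function $\ell$ is nondecreasing, with $\ell(1)-\ell(0)\le2$. Hence $\frac1N\sum_jm_j\ge\int_0^1\ell-\frac2N$.

If $m\ge1/2$, then $\int_0^1\ell\ge5/8$. Otherwise write $2m=1-r^2$ with $0<r\le1$. Using $\sqrt z\ge z$,
$$\int_0^1\ell\ \ge\ \frac{1+m^2}2+\int_{2m}^1z\sqrt{z-2m}\,dz\ =\ \frac58+r^2\Big(-\frac14+\frac23r+\frac18r^2-\frac4{15}r^3\Big).$$
The cubic in parentheses is increasing on $[0,1]$ and equals $1/16$ at $r=15/32$. So the bound exceeds $5/8$ for $r\ge15/32$. For $r\le15/32$, the last two terms of the cubic have a nonnegative sum, and $\frac23r^3-\frac14r^2\ge-\frac1{192}$, with the minimum at $r=1/4$.

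Thus $\int_0^1\ell\ge\frac58-\frac1{192}=\frac{119}{192}$. Letting $N\to\infty$ completes the proof. ∎

### C.3 Proof of the Upper Bound in Theorem 5

**Construction.** Let $a=\sqrt2/4$, $a'=\frac12-a$ and $b=a-a'=(\sqrt2-1)/2$. Put
$$A=ae_3+a'e_2,\qquad B=ao_3-a'o_2,\qquad u_0=e_0-2e_1+2A .$$
The measures $A\pm B$ are nonnegative, and $u_0$ has mass zero. By (3),
$$\omega(A,B)=\tfrac12(a^2-a'^2)+aa'=b/2 .$$
It follows that $\omega(u_0,B)=b-2b+b=0$. Also $\omega(u_0,o_1)=1-1=0$.

Let $P$ be a symmetric law with full support on $\{-3,\dots,3\}$, close to $e_0$. Set
$$d_P=\omega(P,o_1),\qquad b_P=\omega(P,B)/d_P .$$
Then $d_P\to1$ and $b_P\to b$ as $P\to e_0$. For small $t>0$, apply (5) with
$$\Delta=t\,o_1,\qquad u=t\,u_0,\qquad v=t(B-b_Po_1).$$
By (3) and the identities above, $u$ and $v$ are $\omega$-orthogonal to $P$, to $\Delta$ and to each other. The score is therefore AUC-fair, with $\gamma=td_P$.

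**Bounding every repair.** Take a blind repair and denote images under its kernel by bars. ROC-fairness gives $\bar A=\bar e_1-\bar e_0/2$ and $\bar B=b_P\bar o_1$.

Let $m$ be the convex piecewise linear function on $[-1,1]$ through the points $(\pm1,1)$ and $(\pm b_P,\frac12)$. Consider the measure
$$\bar e_1+(m(x)-1)\bar e_0-x\,\bar o_1 .$$
At $x=\pm1$ it is the image of $\delta_{\mp1}$, and at $x=\pm b_P$ it is the image of $A\mp B$. These four measures are nonnegative. By linear interpolation, outside a single $\bar P$-null set its density is nonnegative for all $x\in[-1,1]$ simultaneously.

We may thus substitute $x=\psi$ pointwise, where $\psi=\phi_{\bar e_0}$, and integrate. This gives
$$\omega(\bar e_0,\bar o_1)\le\bar e_0(m\circ\psi)\le\frac12\int_{-1}^1m=\frac{3-b_P}4 .$$
The second step is Jensen's inequality. Indeed, if $T\sim\bar e_0$ is obtained from a uniform variable $\zeta$ by the quantile transform, then $\psi(T)=\mathbb E[2\zeta-1\mid T]$.

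The Gini coefficient of the repair is $t\,\omega(\bar P,\bar o_1)$. Since kernels do not increase $\|\cdot\|$, inequality (1) yields
$$\frac{\gamma_{\rm bl}}\gamma\le\frac1{d_P}\Big(\frac{3-b_P}4+\|P-e_0\|\Big).$$
As $P\to e_0$, the right side tends to $(3-b)/4=(7-\sqrt2)/8$. ∎

### C.4 Proof of Corollary 1

ROC-fair scores are AUC-fair, which gives the second inequality. Constant scores are ROC-fair, so for the first it suffices to consider an AUC-fair $s$ with $\gamma>0$. Take a finite-valued repair $(f_j)$ from Section C.2. Apply (F4) to the functions $f_j\circ s$ and to the $2k$ conditional laws of $X$, which are atomless. The score equal to $j$ on $B_j$ has the same conditional laws as the repair. Taking suprema gives the result. ∎

### C.5 Proof of Proposition 2

Stochastic dominance gives $f_G\le f_H$. The two nontrivial thresholds of the new score are thus the classifiers $f_G$ and $f_H$. Both have equalized odds by Proposition 1, so the score is ROC-fair. Its ROC curve is the polygonal line through
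$$(0,0),\qquad\Big(\frac{1-\gamma}2,\frac12\Big),\qquad\Big(\frac12,\frac{1+\gamma}2\Big),\qquad(1,1),$$
whose Gini coefficient is $\gamma/2+\gamma^2/4$. ∎
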